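# The price of order: lower bounds for boosting with ordered gradient statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

CatBoost encodes a category by a statistic of the examples that precede the current one in a random permutation. Its authors expected this ordering principle to extend from targets to gradients. We prove that the direct extension can waste almost all of the data. Our lower bounds assume that each training example keeps the statistics computed at its own position, and that the model and the storage per category are bounded by a small power of the number of categories. The computation is otherwise arbitrary.

On a noiseless additive task with three features of $K$ categories, $T$ steps of backfitting reach error $2^{-\Omega(T)}$ from $O(K\log K)$ examples. Matching this with ordered statistics takes $\Theta(TK)$ examples, for $T$ up to a power of $K$. On a classification task, ordering loses a factor $\Omega(T)$ at constant accuracy against $T$ steps of unordered statistics with prescribed trees. On a task with a growing number of features, we find the exact asymptotic learning curve of the best ordered method. It is the curve obtained by giving every step its own disjoint block of data.

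## 1 Introduction

A categorical feature with many values is usually passed to a tree as a number computed from the training examples of the same category. A *target statistic* (TS) averages their targets. A *gradient statistic* (GS) averages their current gradients and is recomputed as boosting proceeds, so what has been learned about one feature can improve the encoding of another.

Prokhorenkova et al. [1] introduced the *ordering principle*: shuffle the examples, and let each one use only its predecessors. They ask two things of a statistic. It should not be shifted between training and test examples (P1), and it should make effective use of all the data (P2). The second property is their reason to prefer ordering to a holdout. They develop the principle for TS and, in their Section 3.1, state the belief that it works well for GS too.

We determine what ordering costs for GS on three tasks. The answer is a factor that grows linearly with the number $T$ of steps, up to a logarithm on the first task. This factor can be polynomial in the number $N$ of categories.

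| Task | Goal | Enough for unordered GS | Best ordered scheme |
|---|---|---|---|
| Additive (Theorem 1) | squared error $9\cdot4^{-T/3}$ | $O(N\log N)$ | $\Theta(TN)$ |
| Chain (Theorem 2) | correlation $0.99$ | $O(N)$ | $\Theta(TN)$ |
| Layered (Theorem 3) | correlation $1-o(1)$ | $(1+o(1))\,n_*$ | $(1+o(1))\,Tn_*$ |

*Table 1: Numbers of training examples for large $T$. The lower bounds require the number of categories to exceed a polynomial in $T$ and in the storage per category and per model. The scale $n_*$ is defined in Section 4.2.*

Ordered GS are not defined in [1]. We therefore prove the lower bounds for a broad class, the *ordered schemes* of Section 3, which contains the direct extension of both CatBoost modes. The class excludes methods that go back and re-encode old examples. Section 4 presents the three tasks. Section 5 gives the general lower bound behind them, which remains valid when every category occurs polynomially often and the tables are large enough to hold the entire dataset.

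## 2 Background

All our tasks have the following form. There are $N$ categories, divided into *groups* of size $K\ge2$. Every category $a$ has a *hidden value* $u_a$, and these values are independent and uniform on a finite set $\mathcal U$. There is also a family $\mathcal T$ of nonempty sets of groups, called *types*. A type contains at most $m$ groups. A group lies in at least one and at most $d$ types.

To generate an example, choose a type $\tau\in\mathcal T$ uniformly, and then choose one category uniformly and independently from each group of $\tau$. The target is $y=Y_\tau(u)$, a known function of the hidden values of these categories. The learner sees the type, the categories and the target. Given the hidden values, the $n$ training examples and the test example are i.i.d. We write
$$p=\frac1{|\mathcal T|K},\qquad \lambda=np.$$
Thus $\lambda$ is the expected number of occurrences of a category within one type that contains its group.

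Probabilities include the draw of the hidden values. Each lower bound therefore gives, for every algorithm, a fixed distribution on which that algorithm fails. The letter $C$ denotes sufficiently large absolute constants.

Boosting builds models $F^t=F^{t-1}+\alpha h^t$. Our upper bounds for boosting use the squared loss, $F^0=0$ and $\alpha=1$, so the negative gradient can be identified with the residual. The lower bounds allow any training loss and any step sizes.

## 3 Gradient statistics

### 3.1 Related work on gradient statistics

Numerical TS go back to Micci-Barreca [2]. Hernández [3] recently determined conditions under which they are optimal for a single feature. GS are used in LightGBM [4]. When a GS is itself taken as the base predictor, boosting becomes backfitting, whose fast convergence for crossed categorical effects was studied by Ghosh, Hastie and Owen [5]. We know of no earlier lower bound for ordered GS.

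Our upper bounds are applications of known methods: backfitting, the randomized Kaczmarz method [6], and peeling decoding [7]. The chain task borrows the layout of spatially coupled codes [8]. The contribution of this paper is the lower bounds.

### 3.2 Ordered gradient statistics

Fix a boosting step and a categorical feature $x$. Let $r_j$ be the negative gradient at example $j$. Let $v_j$ indicate a region defined by splits on features already available, including earlier statistics. The GS of example $i$ is
$$\hat x_i=\frac{\sum_{j\in\mathcal D_i}\mathbb 1\{x_j=x_i\}\,v_jr_j}{\sum_{j\in\mathcal D_i}\mathbb 1\{x_j=x_i\}\,v_j+c_0},\tag{1}$$
where $c_0\ge0$ and $0/0=0$. A step may compute several such statistics. As in [1], the variants differ in the choice of $\mathcal D_i$.

**Greedy GS.** Here $\mathcal D_i$ is the whole training set.

**Block GS.** The training set is cut into consecutive blocks, and step $t$ takes $\mathcal D_i$ to be block $t$. Every example contributes its gradient to one step only.

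**Ordered GS.** Here $\mathcal D_i=\{j:j<i\}$ for a training example, and $\mathcal D_i$ is the whole training set for a test example. We index examples by their positions in the permutation, which leaves them i.i.d. The gradient $r_j$ may come from the main model or from a supporting model fitted to the history of $j$ or of $i$. In each case the model is evaluated on the ordered statistics of example $j$. This is how CatBoost treats ordered TS in its Plain and Ordered modes.

**Ordered schemes.** An *ordered scheme of width $w$* consists of the following.

1. A *parameter* $\theta$ of $w$ bits. It may depend arbitrarily on all training data and even on the hidden values.
2. A table with an *entry* of $w$ bits per category. The initial entry is a function of $\theta$ and the name of the category.
3. A *message* of $w$ bits for each example $i$. It is a function of $\theta$, $i$, the type of example $i$, the hidden values, and examples $1,\dots,i-1$.
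4. An *update rule*. Example $i$ replaces the entries of its own categories by a function of these entries, $\theta$, $i$, its type, its message and $y_i$. Other entries stay unchanged.
5. A *prediction rule*. The test example receives a message as example $n+1$. Its prediction $\hat y$ is a function of $\theta$, its type, its message and the entries of its categories.

The functions in items 2–5 are arbitrary. They are fixed in advance or drawn independently of the hidden values and the data. We always assume $2^w\ge\max\{n,N,|\mathcal T|,|\mathcal U|\}$.

One-pass training of embedding tables with a small shared network is an ordered scheme. So is boosting with ordered GS, although it makes many passes over the data.

**Proposition 1.** *Consider boosting with ordered GS. Let the record of an example consist of its position, type, categories and target, and all statistics and gradients stored for it. Suppose that $b\ge\log_2\max\{n,N,|\mathcal T|,|\mathcal U|\}$ bits suffice for a record, for the final model without its per-category tables, and for any one supporting model. Then, outside an event of probability at most $1/N$, the predictions are those of an ordered scheme of width $O(b(d\lambda+\log N))$.*

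*Proof.* Let $\theta$ be the final model, including its tree structures, regions and hyperparameters. Let the message hold the supporting model fitted to the history, together with any statistics that pool examples according to their types only.

The entry of a category holds its name and the records of the examples in which it has occurred, truncated after $L=\lceil6d\lambda+2\log_2N\rceil$ records. The number of occurrences is binomial with mean at most $d\lambda$. By the Chernoff bound, it reaches $L$ with probability at most $2^{-L}\le N^{-2}$.

If no list is truncated, every term of (1) is available when example $i$ arrives. Its statistics for all steps can then be computed and its record appended. The test example is handled in the same way. ∎

The proof also covers ordered TS and feature combinations, since examples that share a combination share each of its categories. Additional permutations used to choose tree structures affect only $\theta$. If $b$, $d$ and $\lambda$ are polynomial in $T$ and $\log N$, then so is the width.

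## 4 The price of order

### 4.1 Additive regression

The example analyzed in [1] has a noiseless additive target. We take a high-cardinality version of it. There are three groups and one type, $\mathcal U=\{1/M,2/M,\dots,1\}$, and
$$y=u_a+u_b+u_c.$$
Here $\lambda=n/K$. By *backfitting* we mean boosting that cycles through the three features and adds the greedy GS, with $v_j=1$ and $c_0=0$, to the model.

**Theorem 1.**

1. *If $n\ge CK\ln K$, then with probability at least $1-1/K$, backfitting has test mean squared error at most $9\cdot4^{-T/3}$ after $T$ steps, for every $T$ divisible by $3$.*
2. *If $\lambda\ge1$, $M\ge128e^{9\lambda}$ and $K\ge Cw^2\lambda^9$, then every ordered scheme of width $w$ satisfies*
$$\mathbb P\big(|\hat y-y|>e^{-9\lambda}/144\big)\ge0.6.$$
3. *An ordered scheme of width $O(\lambda+\log(nKM))$ has expected squared error at most $16e^{-\lambda/3}$.*

Backfitting gains correct digits by taking more steps on the same data. An ordered scheme needs $\Theta(K)$ new examples for each digit.

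For instance, let $K$ be large, $T\approx K^{1/20}$, $M=2^T$ and $w\le K^{1/4}$. Matching the guarantee of part 1 then requires more than $TK/40$ examples, which is of order $K^{21/20}$. On this task the gap is polynomial only at very high precision. The next task removes that restriction.

*Sketch of the proof.* When one hidden value is inferred from $y$, the other two act as noise. An example therefore cannot locate one value much more precisely than the other two are already known. We measure precision by how much a distribution changes under a small shift, and show that it grows at most exponentially in $\lambda$. Theorem 4 transfers this calculation to arbitrary table entries. The full proof is in Appendix B. ∎

### 4.2 Classification

Now $\mathcal U=\{-1,1\}$, and $y$ is the product of the hidden values in the example. Every group $g$ has a set of *parent* groups and its own type, which consists of $g$ and its parents. Thus $p=1/N$ and $\lambda=n/N$.

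For predictions in $[-1,1]$ we measure the *correlation* $\mathbb E[y\hat y]$. A classifier with correlation $c$ has accuracy $(1+c)/2$.

**Chain task.** The groups are $1,\dots,T$, where $T\ge2$. The parents of $\ell$ are those of $\ell-1$ and $\ell-2$ that are positive. Putting group $\ell$ in column $\ell\bmod3$ gives a dataset with three high-cardinality features and the type.

**Layered task.** There are $T$ layers, each with $k=\lceil e^{\sqrt{\ln T}}\rceil$ groups. The parents of a group are all groups of the preceding layer. This dataset needs $2k=T^{o(1)}$ high-cardinality features. We put $n_*=N\ln k$.

**Peeling.** Both tasks are learned by the following procedure, whose trees are prescribed. Step $\ell$ treats group $\ell$ of the chain, or every group of layer $\ell$.

For such a group, consider the examples of its own type. Compute two GS for its categories: one on the region where the estimated signs of the parent categories have product $+1$, and one where they have product $-1$. The estimated sign of a category is the sign of the first GS minus the second, and may be $0$.

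The new tree predicts the product of the estimated signs on the types just treated, and $0$ elsewhere. It has constant size for the chain task. For the layered task it computes products of $k+1$ signs.

**Theorem 2.** *Consider the chain task.*

1. *If $K\ge C\ln T$, then $T$ steps of peeling have correlation at least $0.99$ with greedy GS and $n\ge10N$. The same holds with block GS and $n\ge10TN$, and this version is an ordered scheme.*
2. *If $n\le TN$ and $K\ge Cw^2T^9$, then every ordered scheme of width $w$ has correlation at most*
$$\frac{33\,n}{TN}+\frac3T.$$

Take $K=T^{18}$ and $w\le T^4$. Greedy GS then succeed with $10N$ examples, while every ordered scheme has accuracy at most $1/2+o(1)$ as long as $n=o(N^{20/19})$.

On the layered task we obtain the exact constant.

**Theorem 3.** *Consider the layered task with $T\to\infty$ and $K\ge w^2T^6$.*

1. *With greedy GS, $T$ steps of peeling reach correlation $1-o(1)$ from $(1+o(1))n_*$ examples.*
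2. *Fix $x\in(0,1]$ and let $n=\lfloor xTn_*\rfloor$. The best correlation of an ordered scheme of width $w$ is $x+o(1)$. Peeling with block GS attains it.*

On this task, using the whole history at every step is asymptotically worth no more than using each example at a single step. In this sense ordered GS lack property P2.

*Sketch of the proofs.* An example says little about a hidden sign unless the other signs in it are already largely known. Knowledge therefore moves through the groups at bounded speed as the examples arrive. An example that arrives ahead of this front is useless at that moment. Theorem 4 shows that storing it in the tables does not help later. The full proofs are in Appendix C. ∎

## 5 A general lower bound

**Related work on one-pass lower bounds.** The closest result we know is that of Wu et al. [9] on streaming community detection. They bound local algorithms at bounded average degree, including algorithms with global summary statistics and Lipschitz updates. Their algorithms may also update nearby vertices, which ours may not. Local arguments of this kind, like the tree reduction of Celentano, Montanari and Wu [10], rely on a bounded depth of dependence. In our setting the number of examples that can influence an entry grows exponentially with $\lambda$, and $\lambda$ may be a power of $K$.

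Memory–sample lower bounds are known for parities [11], for sparse parity equations [12], and for Gaussian regression [13]. A recent preprint [14] proves that noiseless Gaussian regression with at most quadratic memory needs a number of samples proportional to the dimension times the number of correct digits. These bounds restrict total memory. They do not apply to our tables, which can store the entire dataset.

**Potentials.** Consider an idealized learner that keeps one posterior per category and treats these posteriors as independent, as in Bayesian online learning [15]. We show that certain proofs against this learner apply to all ordered schemes.

A *potential* is a function of a distribution $\pi$ on $\mathcal U$ of the form
$$J(\pi)=\max_{\chi\in\mathcal X_J}\sum_u\pi(u)\chi(u).$$
Here $\mathcal X_J$ is a compact convex set of functions $\mathcal U\to[-1,1]$ that contains $0$. Hence $0\le J\le1$.

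A function $\Psi:[0,1]^\tau\to[0,\infty)$ is *admissible* if it is affine in each variable, with slope always in $[0,9]$.

Given distributions $(\pi_{g'})_{g'\in\tau}$, draw independent $U_{g'}\sim\pi_{g'}$. Let $\pi_g^y$ be the conditional law of $U_g$ given $y=Y_\tau(U)$. An *update bound* for $(g,J,\tau)$ consists of an admissible $\Psi$ and potentials $(J_{g'})_{g'\in\tau}$ such that
$$\mathbb E\,J(\pi_g^y)\le\Psi\big((J_{g'}(\pi_{g'}))_{g'\in\tau}\big)\quad\text{for all }(\pi_{g'}).\tag{2}$$

**Barriers.** An *$\varepsilon$-barrier* is a collection of pairs $(g,J)$, each with a nondecreasing sequence $z_{g,J}(0),\dots,z_{g,J}(n)$ in $[0,1]$, that satisfies two conditions.

- **B1.** $z_{g,J}(0)\ge\min\{1,J(\text{uniform})+\varepsilon\}$.
- **B2.** Whenever $i\ge1$ and $z_{g,J}(i)<1$, every type $\tau\ni g$ has an update bound $(\Psi_\tau,(J_{g'}))$, with all pairs $(g',J_{g'})$ in the collection, such that
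$$z_{g,J}(i)-z_{g,J}(i-1)\ge p\sum_{\tau\ni g}\big[\Psi_\tau(z(i-1))-z_{g,J}(i-1)+\varepsilon\big].$$

Here $\Psi(z(i))$ means $\Psi$ evaluated at $(z_{g',J_{g'}}(i))_{g'\in\tau}$. The update bounds may depend on $i$.

**Theorem 4.** *Let $0<\varepsilon<1$, let $z$ be an $\varepsilon$-barrier, and suppose that*
$$K\ge Cm^5w^2\varepsilon^{-4}\big(md\lambda+\ln(2m/\varepsilon)\big).\tag{3}$$
*Fix a type $\tau$ and a score $S(\hat y,y)\in[-1,1]$. Suppose that an admissible $\Psi$ and pairs $(g,J_g)_{g\in\tau}$ of the barrier satisfy*
$$\mathbb E\,S(\hat y,Y_\tau(U))\le\Psi\big((J_g(\pi_g))_{g\in\tau}\big)\tag{4}$$
*for every constant prediction $\hat y$ and all independent $U_g\sim\pi_g$. Then every ordered scheme of width $w$ has expected score at most $\Psi(z(n))+2\varepsilon$ on a test example of type $\tau$.*

*Sketch of the proof.* We never condition on the table, since it may determine all hidden values. We ask only how well a fixed test reads a hidden value from its entry, on average over a group. The effect of one example on a test is controlled by a family of other tests, whose descriptions are longer by $O(m^3w^2/\varepsilon^2)$ bits. Because this increase is additive, the construction can be repeated polynomially many times, and a union bound still covers all the tests. The full proof is in Appendix A. ∎

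The sampling and minimax steps of the proof follow ideas from proofs of Yao's XOR lemma and the hard-core lemma [16, 17]. The comparison with a deterministic trajectory follows the differential equation method [18].

## 6 Conclusion

For models and table entries of small polynomial size, the ordering principle does not carry over from targets to gradients while keeping property P2. It can cost a factor linear in the number of boosting steps, and on the layered task it is asymptotically equivalent to splitting the data.

The obstacle is that old examples keep their old encodings. One can avoid it by rerunning greedy GS on each prefix of length $2^j$ and encoding later examples with the resulting tables. Those encodings still use only the history, but the method re-encodes old examples and lies outside our class.

Our results are asymptotic. We have not optimized the exponents in (3), and we make no claim about the size of the effect on practical datasets.

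# Appendices

## A Proof of Theorem 4

Fix the internal randomness of the scheme, and put
$$\mathcal S=\{0,1\}^w,\qquad\delta=\frac{\varepsilon}{4m},\qquad R=\lceil67md\lambda+\ln(9/\delta)\rceil.$$
A *test* for a potential $J$ is a function $f$ on $\mathcal S\times\mathcal U$ with $f(s,\cdot)\in\mathcal X_J$ for every $s$. Each test below is attached to a pair $(g,J)$ of the barrier.

Run the scheme with a fixed value of $\theta$. Let $\mu_g^i$ be the empirical distribution of the pairs (entry, hidden value) in group $g$ after $i$ examples. For a test attached to $(g,J)$, write $D_i(f)=\int f\,d\mu_g^i$.

**The tests.** For every value of the final message, consider
$$\Gamma(s,u)=S(\hat y(s),Y_\tau(u)),\qquad (s,u)\in\mathcal S^\tau\times\mathcal U^\tau.$$
By (4), it satisfies the hypothesis of Lemma 1 below. Let $F_0$ contain all the tests that the lemma gives for these functions.

Suppose $F_r$ is defined. Take $f\in F_r$ attached to $(g,J)$, a position $i\ge1$ with $z_{g,J}(i)<1$, a type $\tau'\ni g$, and a value of the message. Put
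$$\Gamma(s,u)=f(s_g',u_g),\tag{5}$$
where $s'_g$ is the entry produced by the update rule from the entries $s$ and the target $Y_{\tau'}(u)$.

For fixed $s$, the entry $s_g'$ depends on $u$ only through the target. Hence $\mathbb E\,\Gamma(s,U)\le\mathbb E\,J(\pi_g^y)$, and Lemma 1 applies with the update bound from B2. Let $F_{r+1}$ contain all the tests obtained in this way.

The sets $F_r$ depend on $\theta$, but not on the data or the hidden values. If $e^L$ is the size bound in Lemma 1, then
$$|F_0|\le2^wme^L,\qquad |F_{r+1}|\le nd\,2^wme^L|F_r|.$$
Since $n,d,m\le2^w$, the total number of tests over all $\theta$ and all $r\le R$ is at most $\exp(CRmw^2/\delta^2)$.

**Concentration.** Fix $\theta$ and a test $f$ attached to $(g,J)$. Let $d_g$ be the number of types that contain $g$, and put $\omega=1-pd_g$. By the *past* of example $i$ we mean the hidden values and examples $1,\dots,i-1$.

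Let $V_{i,\tau'}$ be the expected value of $f$ at the updated category of group $g$, given the past and given that example $i$ has type $\tau'$. Under this conditioning the message is fixed, and the categories are independent and uniform. So $V_{i,\tau'}$ is the integral of the function (5), for that message, against $\bigotimes_{g'\in\tau'}\mu_{g'}^{i-1}$.

An example changes at most one entry in group $g$. Therefore
$$\mathbb E[D_i-D_{i-1}\mid\text{past}]=p\sum_{\tau'\ni g}(V_{i,\tau'}-D_{i-1}).$$
With the martingale differences $\xi_i=D_i-\mathbb E[D_i\mid\text{past}]$, this gives
$$D_j=\omega^jD_0+p\sum_{i\le j}\omega^{j-i}\sum_{\tau'\ni g}V_{i,\tau'}+\sum_{i\le j}\omega^{j-i}\xi_i.\tag{6}$$

The increment $D_i-D_{i-1}$ has absolute value at most $2/K$. It is nonzero with conditional probability at most $pd_gK$. Thus $|\xi_i|\le4/K$ and $\mathbb E[\xi_i^2\mid\text{past}]\le4pd_g/K$. The conditional variances of the terms in the last sum of (6) add up to at most $4/K$.

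Freedman's inequality [19] states that a sum of martingale differences bounded by $B$, with total conditional variance at most $v$, exceeds $\delta$ with probability at most $\exp(-\delta^2/(2v+2B\delta/3))$. Here this is at most $e^{-K\delta^2/11}$.

Also, $D_0$ is an average of $K$ independent variables in $[-1,1]$, each with mean at most $J(\text{uniform})$. By Hoeffding's inequality, it exceeds $J(\text{uniform})+\delta$ with probability at most $e^{-K\delta^2/2}$.

Condition (3) gives $K\delta^2\ge CRmw^2/\delta^2$ with as large a constant as we need. A union bound now shows that, with probability at least $1-\varepsilon$,
$$D_0\le J(\text{uniform})+\delta\qquad\text{and}\qquad\sum_{i\le j}\omega^{j-i}\xi_i\le\delta\tag{7}$$
for all $\theta$, all tests in $F_0,\dots,F_R$ and all $j\le n$. We work on this event. Since it covers every $\theta$, the actual parameter may depend on everything.

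**Induction.** Put $\rho_r(j)=(9mdpj)^r/r!$, with $\rho_0=1$. We claim that, for $0\le r\le R$,
$$D_j(f)\le z_{g,J}(j)+\rho_r(j)\tag{8}$$
for all $j\le n$ and all $f\in F_{R-r}$ attached to $(g,J)$.

For $r=0$ this follows from $D_j\le1$. Assume (8) for $r$, and take $f\in F_{R-r-1}$. We may suppose $z_{g,J}(j)<1$. By monotonicity, B2 then applies at every $i\le j$, and $z_{g,J}(0)\ge J(\text{uniform})+\varepsilon$.

The tests that Lemma 1 associates with (5) belong to $F_{R-r}$. Apply the lemma with
$$\beta_{g'}=\min\{1,\ z_{g',J_{g'}}(i-1)+\rho_r(i-1)\}.$$
Since all slopes are at most $9$, we obtain
$$V_{i,\tau'}\le\Psi_{\tau'}(z(i-1))+9m\rho_r(i-1)+3m\delta.$$

Insert this bound and (7) into (6). The weights satisfy $\omega^j+pd_g\sum_{i\le j}\omega^{j-i}=1$, so the martingale error $\delta$ can be distributed among the other terms. As $2\delta\le\varepsilon$ and $3m\delta+\delta\le\varepsilon$, we get
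$$D_j\le\omega^jz_{g,J}(0)+p\sum_{i\le j}\omega^{j-i}\sum_{\tau'\ni g}\big[\Psi_{\tau'}(z(i-1))+\varepsilon\big]+9mdp\sum_{i\le j}\rho_r(i-1).$$
Iterating B2 bounds the first two terms together by $z_{g,J}(j)$. The third is at most $\rho_{r+1}(j)$, because $\sum_{i=1}^j(i-1)^r\le j^{r+1}/(r+1)$. This proves (8).

**The test example.** Since $9e^2<67$,
$$\rho_R(n)\le(9e\,md\lambda/R)^R\le e^{-R}\le\delta/9.$$
Apply Lemma 1 to the score, using (8) for $F_0$. Given the training data and hidden values, the expected score is at most
$$\Psi(z(n))+9m\rho_R(n)+3m\delta\le\Psi(z(n))+\varepsilon.$$
The event on which (7) fails contributes at most another $\varepsilon$. ∎

**Lemma 1.** *Let $m'\le m$ and $\Gamma:\mathcal S^{m'}\times\mathcal U^{m'}\to[-1,1]$. Suppose that potentials $J_1,\dots,J_{m'}$ and an admissible $\Psi$ satisfy*
$$\mathbb E\,\Gamma(s,U)\le\Psi(J_1(\pi_1),\dots,J_{m'}(\pi_{m'}))$$
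*for all $s$ and all independent $U_j\sim\pi_j$. Then, for $0<\delta<1$, there are sets $G_j$ of tests for $J_j$, with $\ln|G_j|\le Cmw^2/\delta^2$, that have the following property.*

*Let $\mu_j$ be any distributions on $\mathcal S\times\mathcal U$, and let $\beta_j\in[0,1]$ satisfy $\int f\,d\mu_j\le\beta_j$ for all $f\in G_j$. Then*
$$\int\Gamma\,d(\mu_1\otimes\dots\otimes\mu_{m'})\le\Psi(\beta_1,\dots,\beta_{m'})+3m\delta.$$

*Proof.* A *slice* in coordinate $j$ is the function of $(s_j,u_j)$ obtained by fixing all other arguments of $\Gamma$. There are at most $2^{2wm}$ slices.

Put $q=\lceil5w/\delta^2\rceil$. Every mixture of slices is uniformly within $\delta$ of an average of $q$ slices. Indeed, sample $q$ slices from the mixture. By Hoeffding's inequality and a union bound over the domain, their average fails with probability at most $2^{2w+1}e^{-q\delta^2/2}<1$.

For every average $\psi$ of $q$ slices, and every multiple $c'$ of $\delta$ in $[0,9]$, define a test by
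$$f_{\psi,c'}(s,\cdot)\in\arg\min_{\chi\in\mathcal X_{J_j}}\ \max_u\,[\psi(s,u)-c'\chi(u)].$$
Let $G_j$ consist of these tests. Its size is at most $2^{2wmq}\cdot10/\delta$, as required.

We replace the coordinates one at a time. The claim at stage $j$ is the following. Draw the first $j$ coordinates from $\mu_1,\dots,\mu_j$. For $i>j$, fix any $s_i$ and draw $U_i$ from any $\pi_i$, all independently. Then the mean of $\Gamma$ is at most
$$\Psi(\beta_1,\dots,\beta_j,J_{j+1}(\pi_{j+1}),\dots,J_{m'}(\pi_{m'}))+3j\delta.$$
Stage $0$ is the hypothesis, and stage $m'$ gives the lemma.

Assume stage $j-1$, and fix $(s_i,\pi_i)$ for $i>j$. Integrating out every coordinate except $j$ gives a mixture of slices $\varphi(s,u)$. Since $\Psi$ is affine in coordinate $j$, stage $j-1$ reads
$$\sum_u\pi(u)\varphi(s,u)\le A+cJ_j(\pi)\qquad\text{for all }s,\pi,$$
where $c\in[0,9]$ and $A$ do not depend on $s$ or $\pi$.

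Choose $\psi$ uniformly within $\delta$ of $\varphi$, and put $c'=\delta\lfloor c/\delta\rfloor$. The minimax theorem for a bilinear function on compact convex sets gives, for every $s$,
$$\min_\chi\max_u[\psi(s,u)-c'\chi(u)]=\max_\pi\Big[\sum_u\pi(u)\psi(s,u)-c'J_j(\pi)\Big]\le A+2\delta.$$
Hence $\varphi\le A+3\delta+c'f_{\psi,c'}$ pointwise. Integrating against $\mu_j$ yields $\int\varphi\,d\mu_j\le A+c\beta_j+3\delta$, which is stage $j$. ∎

## B Proof of Theorem 1

### B.1 Proof of the lower bound

Multiply all hidden values, targets and predictions by $M$, so that the hidden values are integers. For a distribution $\pi$ on the integers, define
$$\mathrm{tv}_j(\pi)=\frac12\sum_u|\pi(u)-\pi(u-j)|,\qquad J_h(\pi)=\frac1h\sum_{j=1}^h\mathrm{tv}_j(\pi).$$
The quantity $\mathrm{tv}_j(\pi)$ is the maximum of $\sum_u\pi(u)(\phi(u)-\phi(u+j))$ over functions $0\le\phi\le1$. So every $J_h$ is a potential. Moreover, $J_h(\text{uniform})\le h/M$.

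**The barrier.** Put $\varepsilon=1/(500\lambda^2)$ and $\eta=3\varepsilon\lambda$. Then $54\eta^2\le\varepsilon$ and $\varepsilon(1+2\lambda)\le\eta$. For each of the three groups and every $h\ge1$, attach to $J_h$ the sequence
$$z_h(i)=\min\Big\{1,\ \varepsilon(1+2pi)+\frac hMe^{9pi}\Big\}.$$
Condition B1 holds.

To check B2, suppose $z_h(i)<1$ and put $v=(h/M)e^{9p(i-1)}$. Then $z_h(i)-z_h(i-1)\ge p(2\varepsilon+9v)$. It therefore suffices to find an update bound with
$$\Psi(z(i-1))-z_h(i-1)\le\varepsilon+9v.$$

If $v\ge\eta$, use (9) from Lemma 2 below. The left side is then $z_h(i-1)\le\eta+v\le2v$.

If $v<\eta$, use (10) with $H=\lceil\eta/v\rceil h$. We have $h/H\le v/\eta$ and $z_H(i-1)\le\eta+\lceil\eta/v\rceil v\le3\eta$. The left side is at most
$$9\eta\,(v/\eta+6\eta)=9v+54\eta^2\le9v+\varepsilon.$$

The two functions used here, $x_0+x_2$ and $x_0+3x_2(h/H+2x_1)$, are admissible. Thus $z$ is an $\varepsilon$-barrier. Condition (3) follows from $K\ge Cw^2\lambda^9$.

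**The score.** Take $h=\lfloor Me^{-9\lambda}/8\rfloor$. Then $h\ge16$ and $h\ge Me^{-9\lambda}/9$. Let $S=\mathbb 1\{|\hat y-y|\le h/16\}$.

For a constant prediction and fixed values of two summands, $S=1$ confines the third summand to a set $I$ of at most $h/8+1\le h/4$ integers. For any distribution $\pi$,
$$\pi(I)\le\frac1h\sum_{j=1}^h\big[\pi(I+j)+\mathrm{tv}_j(\pi)\big]\le\frac14+J_h(\pi).$$
This is (4). Theorem 4 gives
$$\mathbb P(S=1)\le\tfrac14+\eta+\tfrac18+2\varepsilon<0.4.$$
In the original units, the tolerance is $h/(16M)\ge e^{-9\lambda}/144$. This proves part 2. ∎

**Lemma 2.** *Let $U_0,U_1,U_2$ be independent integer variables with finitely supported laws $\pi_0,\pi_1,\pi_2$, and let $y$ be their sum. For $1\le h\le H$,*
$$\mathbb E J_h(\pi_0^y)\le J_h(\pi_0)+J_h(\pi_2),\tag{9}$$
$$\mathbb E J_h(\pi_0^y)\le J_h(\pi_0)+3J_H(\pi_2)\Big(\frac hH+2J_H(\pi_1)\Big).\tag{10}$$

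*Proof.* Put $\nu=\pi_1*\pi_2$. By the triangle inequality,
$$\mathbb E\,\mathrm{tv}_j(\pi_0^y)=\frac12\sum_{y,u}\big|\pi_0(u)\nu(y-u)-\pi_0(u-j)\nu(y-u+j)\big|\le\mathrm{tv}_j(\pi_0)+\mathrm{tv}_j(\nu).$$
Convolution does not increase total variation, so $\mathrm{tv}_j(\nu)\le\mathrm{tv}_j(\pi_2)$. Averaging over $j\le h$ proves (9).

Write $[j]$ for the point mass at $j$. Put $\Delta_j=[0]-[j]$ and $A=\frac1H\sum_{i=1}^H[i]$. For $j\le H$,
$$\Delta_j*A=\frac1H\sum_{i=1}^j[i]*\Delta_H,$$
$$\Delta_j*\nu=(\Delta_j*A)*\pi_1*\pi_2+(\pi_1-A*\pi_1)*(\Delta_j*\pi_2).$$
Since $\|\pi_1-A*\pi_1\|_1\le2J_H(\pi_1)$, taking $\ell_1$ norms gives
$$\mathrm{tv}_j(\nu)\le\frac jH\mathrm{tv}_H(\pi_2)+2J_H(\pi_1)\,\mathrm{tv}_j(\pi_2).$$

Finally, $\mathrm{tv}_j\le\mathrm{tv}_i+\mathrm{tv}_{|i-j|}$. Averaging over $i=1,\dots,H$ shows that $\mathrm{tv}_j\le3J_H$ for every $j\le H$. Substituting this and averaging over $j\le h$ proves (10). ∎

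### B.2 Proof of the upper bounds

**Part 1.** Let $\mathcal H$ be the space of additive functions of the three features, with the population $L^2$ inner product. It has an orthonormal basis consisting of the constant and $K-1$ centered functions of each feature. At every point, the squares of the basis functions sum to $D=3K-2$.

We use the following form of the matrix Chernoff bound [20]. If $X_i$ are i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $D$, then for $0<\gamma\le1$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iX_i-I\Big\|>\gamma\Big)\le2De^{-n\gamma^2/(3D)}.$$
Apply it to the outer products of the vectors of basis values at the training examples, with $\gamma=1/9$. With probability at least $1-1/K$, the empirical inner product satisfies
$$|\langle f,f'\rangle_n-\langle f,f'\rangle|\le\tfrac19\|f\|\,\|f'\|\qquad\text{for all }f,f'\in\mathcal H.$$
In particular, every category is observed.

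Let $P_j$ and $\hat P_j$ be the population and empirical projections onto functions of feature $j$. A backfitting step maps the residual function $r\in\mathcal H$ to $(I-\hat P_j)r$. For $f=\hat P_jr-P_jr$ we have $\langle r-P_jr,f\rangle=0$, and hence
$$\tfrac89\|f\|^2\le\|f\|_n^2=\langle r-P_jr,f\rangle_n\le\tfrac19\|r\|\,\|f\|.$$
Thus $\|\hat P_j-P_j\|\le1/8$ on $\mathcal H$.

The features are independent, so $(I-P_3)(I-P_2)(I-P_1)=0$ on $\mathcal H$. One empirical cycle therefore has norm at most $(9/8)^3-1<1/2$. The initial residual has norm at most $3$, which proves part 1.

**Part 3.** Keep an estimate $\hat u_a$ for every category, initially $0$. Predict the sum of the three estimates, and add one third of the residual to each of them.

Let $x\in\{0,1\}^{3K}$ indicate the categories of an example. The error $\Delta=u-\hat u$ is multiplied by the orthogonal projection $I-xx^\top/3$. The matrix $\Sigma=\mathbb E\,xx^\top$ has nonzero eigenvalues $1/K$ and $3/K$.

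Let $\Delta'$ be the projection of $\Delta$ onto the range of $\Sigma$. An update decreases $\|\Delta'\|^2$ in conditional expectation by $\Delta^\top\Sigma\Delta/3\ge\|\Delta'\|^2/(3K)$. After $n$ updates, the expected squared error is
$$\mathbb E\,\Delta^\top\Sigma\Delta\le\frac3K\cdot3K\Big(1-\frac1{3K}\Big)^n\le9e^{-\lambda/3}.$$

Now round the updated entries to a grid of step $e^{-\lambda}/(2n)$. The updates are nonexpansive, so rounding changes any prediction by at most $e^{-\lambda}$. The root mean squared error is then at most $4e^{-\lambda/6}$. The entries remain bounded by $\sqrt{3K}+2$, which gives the stated width. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of the lower bounds

We use the single potential $J(\pi)=|\mathbb E_\pi U|$.

Let $y=UZ$, where $U$ and $Z$ are independent signs with means $\alpha$ and $\gamma$. Then
$$\mathbb E\big|\mathbb E[U\mid y]\big|=\frac{|\alpha+\gamma|+|\alpha-\gamma|}2=\max\{|\alpha|,|\gamma|\}\le|\alpha|+(1-|\alpha|)|\gamma|.$$
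This gives the update bound $\Psi=x_g+(1-x_g)\prod_{g'\in\tau\setminus\{g\}}x_{g'}$, where an empty product equals $1$. Condition B2 becomes
$$z_g(i)-z_g(i-1)\ge p\sum_{\tau\ni g}\Big[(1-z_g(i-1))\prod_{g'\in\tau\setminus\{g\}}z_{g'}(i-1)+\varepsilon\Big].\tag{11}$$
The score $S=y\hat y$ satisfies (4) with $\Psi=\prod_{g\in\tau}x_g$.

**Chain task.** Here $m,d\le3$ and $\lambda\le T$. Put $\varepsilon=1/(150T^2)$ and $\eta=5\varepsilon T$. Then $6\eta^2=\varepsilon$ and $\varepsilon(1+4\lambda)\le\eta$. Define
$$z_\ell(i)=\min\big\{1,\ \varepsilon(1+4pi)+e^{(33pi-\ell)/2}\big\}.$$
Condition B1 holds. For $\ell\le0$ the formula equals $1$, so absent parents can be included in the products in (11).

Suppose $z_\ell(i)<1$, and put $v=e^{(33p(i-1)-\ell)/2}$. The left side of (11) is at least $p(4\varepsilon+16.5v)$.

Every product on the right has two factors, both with indices at least $\ell-2$. It is therefore at most
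$$(\eta+\min\{1,ev\})^2\le2\eta^2+2ev.$$
The right side of (11) is thus at most $p(6\eta^2+6ev+3\varepsilon)\le p(4\varepsilon+16.5v)$. So $z$ is an $\varepsilon$-barrier.

Condition (3) follows from $K\ge Cw^2T^9$. By Theorem 4, the correlation is at most
$$\frac1T\sum_{\ell=1}^Tz_\ell(n)+2\varepsilon\le\frac1T\int_0^\infty\min\{1,e^{(33\lambda-s)/2}\}\,ds+\eta+2\varepsilon\le\frac{33\lambda+3}T.$$
This proves part 2 of Theorem 2.

**Layered task.** Here $m,d\le k+1$ and $\lambda\le T\ln k$. Put
$$\varepsilon=\frac1{k^3T},\qquad\kappa=\frac{(\ln T)^2}k,\qquad\zeta=(1-\kappa)^{k-1},\qquad\rho=(k+1)(\zeta+\varepsilon).$$
For large $T$ we have $\kappa<1/2$, $\zeta\le e^{-(\ln T)^2/2}\le\varepsilon$ and $\varepsilon+\rho\lambda\le\kappa$.

Let $I$ be the largest integer with $(1-p)^I\ge2\kappa$. Since $\ln\ln T=o(\ln k)$, we have $pI=(1+o(1))\ln k$. Give every group of layer $\ell$ the sequence
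$$z_\ell(i)=\begin{cases}1-(1-p)^{(i-(\ell-1)I)_+}+\varepsilon+\rho pi,&i\le\ell I,\\1,&i>\ell I.\end{cases}$$
It is nondecreasing and satisfies B1. For $i\le\min\{n,\ell I\}$ it is at most $1-\kappa$.

We check (11) for $i\le\ell I$. The group is a parent in at most $k$ types. Each of these contains $k-1$ other groups of layer $\ell$, so it contributes at most $\zeta+\varepsilon$ to the sum.

If $i\le(\ell-1)I$, the group's own type also contributes at most $\zeta+\varepsilon$. The right side of (11) is then at most $p\rho$, which is the increment of $z_\ell$.

If $i>(\ell-1)I$, its own type contributes at most $(1-p)^{i-1-(\ell-1)I}+\varepsilon$. The right side is then at most $p(1-p)^{i-1-(\ell-1)I}+p\rho$, which is again the increment. So $z$ is an $\varepsilon$-barrier.

The right side of (3) is at most $w^2T^{5+o(1)}$, so Theorem 4 applies. If $(\ell-1)I\ge n$, the correlation on the own type of any group of layer $\ell$ is at most $\zeta+2\varepsilon$. There are at most $n/I+1=(x+o(1))T$ other layers. The overall correlation is therefore at most $x+o(1)$, as claimed in Theorem 3. ∎

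### C.2 Proof of the upper bounds

When a type is treated, all earlier trees vanish on it, so its residuals equal its targets. By induction, every estimated sign is either correct or $0$. It is nonzero exactly when the category occurs in an available example of its own type whose parent signs are all nonzero. Call such a category *resolved*. The predictor always satisfies $y\hat y\ge0$.

With block GS, an entry needs to hold only the estimated sign. All parent signs are final before the block of a group begins. This version is therefore an ordered scheme.

**Chain task.** Apply Lemma 3 below with $k=2$, $q=0.002$ and $\lambda_0=9$. Among $10N$ examples, a given type occurs fewer than $9K$ times with probability at most $e^{-K/20}$.

For $K\ge C\ln T$, all failure probabilities add up to at most $0.001$. The correlation is at least $0.999\cdot0.998^3>0.99$. The argument is the same whether the steps share these examples or each step has its own block. This proves part 1 of Theorem 2.

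**Layered task.** Put
$$q=\frac1{k\ln k},\qquad\lambda_0=\frac{\ln(2/q)}{(1-q)^k}=(1+o(1))\ln k,\qquad n_1=\lceil(\lambda_0+1)N\rceil.$$
Among $n_1$ examples, a given type occurs fewer than $\lambda_0K$ times with probability at most $e^{-K/(2\lambda_0+2)}$. Since $K\ge T^6$, these probabilities and the one in Lemma 3 add up to $o(1)$.

The correlation on every treated type is then at least $(1-q)^{k+1}-o(1)=1-o(1)$. Greedy GS treat all layers with $n_1=(1+o(1))n_*$ examples. Block GS with blocks of size $n_1$ treat $\min\{T,\lfloor n/n_1\rfloor\}=(x-o(1))T$ layers and predict $0$ on the others. This completes the proof of Theorem 3. ∎

**Lemma 3.** *Suppose that every group has at most $k$ parents. Let $0<q<1$ and $\lambda_0\ge1$ satisfy $\lambda_0(1-q)^k\ge\ln(2/q)$. Condition on the types of all examples, and suppose that at least $\lambda_0K$ examples of its own type are available for each treated group. Then, with probability at least $1-(N/K)e^{-q^2K/(4\lambda_0)}$, every treated group has at most $qK$ unresolved categories.*

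*Proof.* Proceed through the groups in the order of treatment. Condition on the examples of the types already treated, and assume that the claim holds for the parents of the current group.

Consider the first $n_0=\lceil\lambda_0K\rceil\le2\lambda_0K$ available examples of its type. They are independent, and each resolves a given category with probability at least $(1-q)^k/K$. The expected number of categories they leave unresolved is at most
$$Ke^{-\lambda_0(1-q)^k}\le qK/2.$$

Changing one example changes this number by at most $1$. By the bounded differences inequality [21], such a function of $n_0$ independent variables exceeds its mean by $s$ with probability at most $e^{-2s^2/n_0}$. Take $s=qK/2$ and sum over the groups. Additional examples can only resolve more categories. ∎
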